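\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A derivative-free proof of the Entropy Power Inequality with quantum conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Entropy Power Inequality with quantum conditioning, due to De Palma, is a sharp lower bound on the conditional entropy of the sum of two random vectors that are conditionally independent given a quantum system.
We give a short proof for vectors with finite second moments and finite joint conditional entropy.
Strong subadditivity bounds the entropy gained under a finite amount of Gaussian noise, and the average of this bound over the noise level telescopes.
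The proof needs no Fisher information, de Bruijn identity or Stam inequality, and no continuity, concavity or differentiability of the entropy along the heat semigroup.
It also removes the original hypothesis that the quantum state depends continuously on the two vectors.
\end{abstract}

\section{Introduction}
A random vector $X$ in $\mathbb{R}^n$ with density $p$ has differential entropy \cite{cover}
\begin{equation}
S(X) = -\int_{\mathbb{R}^n}p(x)\ln p(x)\,\mathrm{d}x\;.
\end{equation}
How small can the entropy of a sum of two independent vectors be, once the entropies of the summands are fixed?
Shannon's Entropy Power Inequality \cite{shannon} answers that $\exp(2S/n)$ is superadditive, so that Gaussian vectors with proportional covariances are extremal.
Stam \cite{stam} and Blachman \cite{blachman} proved it by differentiating the entropy along the heat semigroup.
Later proofs use the sharp Young inequality \cite{lieb}, the minimum mean-square error \cite{verdu}, a Taylor expansion of the mutual information \cite{rioul07,rioul11} or transport maps \cite{rioul17}.

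The same question can be asked for an observer who holds side information $M$.
If $X$ and $Y$ are conditionally independent given $M$, the corresponding inequality is
\begin{equation}\label{eq:intro}
\exp\frac{2S(X+Y|M)}{n} \ge \exp\frac{2S(X|M)}{n} + \exp\frac{2S(Y|M)}{n}\;.
\end{equation}
For classical $M$, one applies Shannon's inequality to each value of $M$ and then uses Jensen's inequality \cite[Appendix A]{trevisan}.
A quantum system has no values to condition on, so this reduction is unavailable, and so is the choice of a transport map for each value of $M$.

De Palma \cite{depalma} proved \eqref{eq:intro} for quantum $M$, when the second moments and the entropies are finite and the state of $M$ is a trace-norm continuous function of $(X,Y)$.
His proof follows Stam's, and rests on the regularity theory of De Palma and Huber \cite{huber}.
The conditional entropy is first shown to be continuous along the heat semigroup, by means of two semicontinuity theorems and Fatou's lemma \cite[Lemma 3]{huber}, and then to be concave \cite[Theorem 2]{huber}.
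Its derivative defines a conditional Fisher information.
A Stam inequality is proven for this quantity and integrated back through a de Bruijn identity.
The Entropy Power Inequalities for bosonic systems of \cite{konig,trevisan,huber,falco} also pass through a Fisher information.

\subsection{Our contribution}
We prove \eqref{eq:intro} for a quantum system $M$ and conditionally independent $X$ and $Y$ with finite second moments and finite $S(XY|M)$ (Theorem \ref{thm:EPI}).
This contains the theorem of \cite{depalma}, where the finiteness of the entropies is part of their definition, and does not need its continuity hypothesis.
The only deep fact about quantum entropy that we use is strong subadditivity.

The idea is to count overlaps instead of taking derivatives.
Let $a(t)$, $b(t)$ and $c(t)$ be the conditional entropies of $X$, $Y$ and $X+Y$ after the addition of Gaussian noise of variance $t$, and let $\lambda,\,\mu>0$ with $\lambda+\mu=1$.
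Strong subadditivity gives, for any $u\ge0$ and $h>0$,
\begin{equation}\label{eq:idea}
c(u+h)-c(u) \le a\bigl(\lambda(u+\lambda h)\bigr)-a(\lambda u) + b\bigl(\mu(u+\mu h)\bigr)-b(\mu u)\;.
\end{equation}
In the variable $u$, the three increments are taken over windows of lengths $h$, $\lambda h$ and $\mu h$.
When we integrate over $u$ they telescope, and leave boundary terms with weights in the ratio $1:\lambda:\mu$.
These are exactly the weights of the linear form of the Entropy Power Inequality.
The only regularity of $a$, $b$ and $c$ that this requires is that they are nondecreasing.
We do not even have to exclude jumps at $t=0$, since their total contribution has the favorable sign.

Several ingredients are known.
The perturbation with Gaussian noise goes back to \cite{stam}, and the linear form of the inequality to \cite{lieb}.
The increment inequality behind \eqref{eq:idea} is due to Rioul \cite[Eq.~(38)]{rioul07} for trivial $M$, and its conditional versions are the first step in the proofs of the Stam inequalities of \cite{trevisan,huber,depalma}.
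The estimate for large noise is also standard \cite{rioul07,huber}.
We prove both below in a few lines.
All these works use the increment inequality to first order in $h$, and this is why they need regularity.
To our knowledge, its integration at fixed $h$ and the treatment of the endpoint $t=0$ are new.
These two steps replace the continuity lemma, the concavity theorem, the Fisher information, the de Bruijn identity and the Stam inequality.

Section \ref{sec:XM} fixes the definitions and recalls the basic properties of the conditional entropy.
Section \ref{sec:incr} proves the increment inequality (Proposition \ref{prop:incr}), and Section \ref{sec:EPI} deduces Theorem \ref{thm:EPI} from it.
Section \ref{sec:concl} contains closing remarks.

\section{Random vectors and quantum side information}\label{sec:XM}
\subsection{Conditional entropy}
Let $M$ be a quantum system with a separable Hilbert space.
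A random vector $U$ correlated with $M$ is described by a probability density $p(u)$ and a measurable family of density operators $\rho(u)$, the states of $M$ given $U=u$.
The state of $M$ given a function of $U$ is the conditional expectation of $\rho(U)$.
For $U$ with finite second moment we set \cite{furrer}
\begin{equation}\label{eq:def}
S(U|M) = S(U) - I(U:M)\;,\qquad I(U:M) = \mathbb{E}\,D(\rho(U)\|\rho)\ge0\;,
\end{equation}
where $\rho=\mathbb{E}\,\rho(U)$ and $D$ is the quantum relative entropy.
If the von Neumann entropy $S(M)=S(\rho)$ is finite, then $I(U:M)=S(M)-\mathbb{E}\,S(\rho(U))$, and \eqref{eq:def} is the definition used in \cite{depalma}.
We write $UV$ for the pair $(U,V)$, and
\begin{equation}
S(U|VM) = S(UV|M)-S(V|M)\;.
\end{equation}
We call $U$ \emph{admissible} if it has a density, a finite second moment and finite $S(U|M)$.
A vector $Z$ is \emph{independent of $UM$} if it is independent of $U$ and the state of $M$ given $(U,Z)$ depends only on $U$.
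For admissible vectors, the next three properties are immediate from \eqref{eq:def} and their classical counterparts \cite{cover}.
\begin{itemize}
\item[(P1)] $S(AU|M)=S(U|M)$ for any linear map $A$ with $|\det A|=1$.
\item[(P2)] $S(UZ|M)=S(U|M)+S(Z)$ if $Z$ is independent of $UM$.
\item[(P3)] $S(U|M)\le S(U)\le\frac{n}{2}\ln\left(2\pi e\,\mathbb{E}\|U\|^2/n\right)$ if $U$ takes values in $\mathbb{R}^n$.
\end{itemize}

\begin{rem}\label{rem:finite}
Appending independent standard Gaussian vectors to an admissible vector gives an admissible vector.
So does applying a surjective linear map.
Indeed, complete the image $U$ to an invertible linear image $UV$, which is admissible.
Then $I(U:M)\le I(UV:M)<\infty$, and $S(U)$ is finite because $-\infty<S(UV)\le S(U)+S(V)$ and the second moments bound both summands from above.
Every tuple in the proofs below arises from an admissible vector by these two operations, so all the entropies are finite.
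\end{rem}

We use strong subadditivity in the form ``conditioning does not increase the entropy''.
\begin{thm}[strong subadditivity \cite{ruskai,uhlmann}]\label{thm:SSA}
If $UVV'$ is admissible, then
\begin{equation}\label{eq:SSA}
S(U|VM)\ge S(U|VV'M)\;.
\end{equation}
The vector $V$ may be absent, in which case \eqref{eq:SSA} reads $S(U|M)+S(V'|M)\ge S(UV'|M)$.
\end{thm}
For continuous variables, this standard fact is an instance of the monotonicity of the relative entropy under restriction to a subalgebra \cite{uhlmann}, \cite[Chapter 5]{ohya}.
Indeed, the chain rule gives $S(U|VM)=S(U)-D(\rho_{UVM}\|\rho_U\otimes\rho_{VM})$, where the subscripts denote the joint classical-quantum state and its marginals.
The same formula holds with $VV'$ in place of $V$, and discarding $V'$ cannot increase the relative entropy.

\subsection{Conditional independence}
Let $XY$ be admissible.
As in \cite{depalma}, $X$ and $Y$ are called \emph{conditionally independent given $M$} if
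\begin{equation}\label{eq:CI}
I(X:Y|M) := S(X|M)+S(Y|M)-S(XY|M) = 0\;,
\end{equation}
or equivalently if $S(X|YM)=S(X|M)$.
Independent noise preserves this condition.
\begin{lem}\label{lem:CI}
Let $X$ and $Y$ take values in $\mathbb{R}^n$, with $XY$ admissible and $I(X:Y|M)=0$.
Let $(Z_1,Z_2)$ be a standard Gaussian vector in $\mathbb{R}^n\times\mathbb{R}^n$ independent of $XYM$.
Then $X+\sqrt{s}\,Z_1$ and $Y+\sqrt{t}\,Z_2$ are conditionally independent given $M$ for any $s,\,t\ge0$.
\end{lem}
\begin{proof}
Put $V=Y+\sqrt{t}\,Z_2$. By \eqref{eq:SSA}, (P1) and (P2),
\begin{equation}
S(X|M)\ge S(X|VM)\ge S(X|VZ_2M)=S(X|YM)=S(X|M)\;,
\end{equation}
so $I(X:V|M)=0$.
Now apply the same argument to the pair $(V,X)$ and the noise $\sqrt{s}\,Z_1$.
\end{proof}

\section{The increment inequality with quantum conditioning}\label{sec:incr}
Throughout this section $X$ and $Y$ take values in $\mathbb{R}^n$, the pair $XY$ is admissible, and $(Z,Z_1,Z_2)$ is a standard Gaussian vector in $(\mathbb{R}^n)^3$ independent of $XYM$.
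For $t\ge0$ we define
\begin{gather}
a(t)=S\bigl(X+\sqrt{t}\,Z\big|M\bigr)\;,\qquad b(t)=S\bigl(Y+\sqrt{t}\,Z\big|M\bigr)\;,\nonumber\\
c(t)=S\bigl(X+Y+\sqrt{t}\,Z\big|M\bigr)\;.\label{eq:abc}
\end{gather}
Only the distribution of the noise matters here, so $\sqrt{t}\,Z$ may be replaced by any linear combination of $Z$, $Z_1$ and $Z_2$ whose squared coefficients sum to $t$.

\begin{lem}[monotonicity and growth]\label{lem:growth}
Each $f\in\{a,\,b,\,c\}$ is nondecreasing on $[0,\infty)$ and satisfies
\begin{equation}\label{eq:growth}
f(t)=\frac{n}{2}\ln(2\pi e\,t)+o(1)\qquad\text{as }t\to\infty\;.
\end{equation}
\end{lem}
\begin{proof}
Let $U$ be the corresponding vector $X$, $Y$ or $X+Y$.
By \eqref{eq:SSA}, (P1) and (P2), for any $s,\,t\ge0$
\begin{equation}
f(t+s)\ge S\bigl(U+\sqrt{t}\,Z+\sqrt{s}\,Z_1\big|Z_1M\bigr)=f(t)\;.
\end{equation}
Conditioning on $U$ instead, and using (P3) for the upper bound, we get for any $t>0$
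\begin{equation}
\frac{n}{2}\ln(2\pi e\,t)=S\bigl(U+\sqrt{t}\,Z\big|UM\bigr)\le f(t)\le\frac{n}{2}\ln\Bigl(2\pi e\Bigl(t+\tfrac{1}{n}\,\mathbb{E}\|U\|^2\Bigr)\Bigr)\;,
\end{equation}
which implies \eqref{eq:growth}.
\end{proof}

\begin{prop}[increment inequality, cf.\ \cite{rioul07,depalma}]\label{prop:incr}
If $I(X:Y|M)=0$, then for any $s,\,t,\,\alpha,\,\beta\ge0$
\begin{equation}\label{eq:incr}
c\bigl(s+t+(\alpha+\beta)^2\bigr)-c(s+t)\le a\bigl(s+\alpha^2\bigr)-a(s)+b\bigl(t+\beta^2\bigr)-b(t)\;.
\end{equation}
\end{prop}
\begin{proof}
We first add independent noises to $X$ and $Y$, and then a common one:
\begin{gather}
U=X+\sqrt{s}\,Z_1\;,\qquad V=Y+\sqrt{t}\,Z_2\;,\nonumber\\
U'=U+\alpha Z\;,\qquad V'=V+\beta Z\;,\qquad W'=U'+V'\;.
\end{gather}
Then
\begin{align}
&a\bigl(s+\alpha^2\bigr)+b\bigl(t+\beta^2\bigr)-c\bigl(s+t+(\alpha+\beta)^2\bigr)\nonumber\\
&\qquad\overset{(\text{i})}{\ge} S(U'V'|M)-S(W'|M) \overset{(\text{ii})}{=} S(U'|W'M)\nonumber\\
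&\qquad\overset{(\text{iii})}{\ge} S(U'|W'ZM) \overset{(\text{iv})}{=} S(UV|M)-S(U+V|M)\nonumber\\
&\qquad\overset{(\text{v})}{=} a(s)+b(t)-c(s+t)\;.
\end{align}
Steps (i) and (iii) are Theorem \ref{thm:SSA}, and (ii) is (P1).
In (iv), (P1) turns $(U',W',Z)$ into $(U,V,Z)$ and $(W',Z)$ into $(U+V,Z)$, and (P2) removes $Z$ from both.
Step (v) is Lemma \ref{lem:CI}.
\end{proof}

\section{The Entropy Power Inequality with quantum conditioning}\label{sec:EPI}
\begin{thm}[Entropy Power Inequality with quantum conditioning]\label{thm:EPI}
Let $M$ be a quantum system, and let $X$ and $Y$ be random vectors in $\mathbb{R}^n$ correlated with $M$, with a joint density, finite second moments and finite $S(XY|M)$.
If $I(X:Y|M)=0$, then
\begin{equation}\label{eq:EPI}
\exp\frac{2S(X+Y|M)}{n} \ge \exp\frac{2S(X|M)}{n} + \exp\frac{2S(Y|M)}{n}\;.
\end{equation}
\end{thm}
\begin{proof}
Let $a$, $b$ and $c$ be as in \eqref{eq:abc}.
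It is enough to show that, for any $\lambda,\,\mu>0$ with $\lambda+\mu=1$,
\begin{equation}\label{eq:lin}
c(0)-\lambda\,a(0)-\mu\,b(0)\ge K:=-\frac{n}{2}\left(\lambda\ln\lambda+\mu\ln\mu\right)\;.
\end{equation}
Indeed, if $N$ denotes the right-hand side of \eqref{eq:EPI}, the choice $\lambda=e^{2a(0)/n}/N$ and $\mu=e^{2b(0)/n}/N$ turns \eqref{eq:lin} into $c(0)\ge\frac{n}{2}\ln N$.

\emph{Telescoping.}
For a nondecreasing function $F:[0,\infty)\to\mathbb{R}$ and $T,\,\delta>0$,
\begin{equation}\label{eq:tele}
\int_0^T\bigl(F(u+\delta)-F(u)\bigr)\,\mathrm{d}u=\int_T^{T+\delta}F(u)\,\mathrm{d}u-\int_0^\delta F(u)\,\mathrm{d}u\;,
\end{equation}
as in the usual evaluation of Frullani's integral.
By monotonicity, this quantity is at least $\delta\,\bigl(F(T)-F(\delta)\bigr)$ and at most $\delta\,\bigl(F(T+\delta)-F(0^+)\bigr)$, where $F(0^+)=\lim_{u\downarrow0}F(u)$ exists and is finite.

Fix $h>0$.
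Proposition \ref{prop:incr} with $s=\lambda u$, $t=\mu u$, $\alpha=\lambda\sqrt{h}$ and $\beta=\mu\sqrt{h}$ gives, for any $u\ge0$,
\begin{equation}
c(u+h)-c(u) \le a\bigl(\lambda(u+\lambda h)\bigr)-a(\lambda u) + b\bigl(\mu(u+\mu h)\bigr)-b(\mu u)\;.
\end{equation}
We integrate over $0\le u\le T$.
On the left we use the lower bound on \eqref{eq:tele}, with $F=c$ and $\delta=h$.
On the right we use the upper bound, once with $F(u)=a(\lambda u)$ and $\delta=\lambda h$, and once with $F(u)=b(\mu u)$ and $\delta=\mu h$.
After division by $h$,
\begin{equation}
c(T)-c(h)\le\lambda\Bigl(a\bigl(\lambda T+\lambda^2h\bigr)-a(0^+)\Bigr)+\mu\Bigl(b\bigl(\mu T+\mu^2h\bigr)-b(0^+)\Bigr)\;.
\end{equation}
By \eqref{eq:growth}, $c(T)-\lambda\,a(\lambda T+\lambda^2h)-\mu\,b(\mu T+\mu^2h)$ tends to $K$ as $T\to\infty$.
Therefore
\begin{equation}\label{eq:almost}
c(h)\ge\lambda\,a(0^+)+\mu\,b(0^+)+K\qquad\text{for any }h>0\;.
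\end{equation}

\emph{The endpoint.}
Proposition \ref{prop:incr} with $s=t=0$ and $(\alpha,\beta)$ equal to $(\sqrt{h},0)$ or $(0,\sqrt{h})$ gives
\begin{equation}\label{eq:sub}
c(0)-a(0)\ge c(h)-a(h)\;,\qquad c(0)-b(0)\ge c(h)-b(h)\;.
\end{equation}
We add these inequalities with weights $\lambda$ and $\mu$, and insert \eqref{eq:almost}:
\begin{equation}
c(0)-\lambda\,a(0)-\mu\,b(0)\ge K-\lambda\bigl(a(h)-a(0^+)\bigr)-\mu\bigl(b(h)-b(0^+)\bigr)\;.
\end{equation}
As $h\downarrow0$ the last two terms vanish by the definition of $a(0^+)$ and $b(0^+)$.
This proves \eqref{eq:lin}.
\end{proof}

\begin{rem}
The joint density and the finiteness of $S(XY|M)$ are what is needed for \eqref{eq:CI} to make sense, so they are not additional restrictions with respect to \cite{depalma}.
On the other hand, the state $\rho(x,y)$ of $M$ given $X=x$ and $Y=y$ only has to be measurable.
For example, it may depend on quantized versions of $x$ and $y$.
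\end{rem}

\begin{rem}
For trivial $M$, \eqref{eq:sub} is a case of the submodularity of the entropy of sums \cite{kaimanovich,madiman}.
It says that a jump of $c$ at $0$ could exceed neither the jump of $a$ nor that of $b$, and this is what makes a continuity theorem unnecessary.
\end{rem}

\section{Conclusions}\label{sec:concl}
We have derived De Palma's inequality from strong subadditivity and a telescoping integral, for any pair of vectors with finite second moments and finite joint conditional entropy that are conditionally independent given a quantum system (Theorem \ref{thm:EPI}).
The quantum system plays no role in the argument of Section \ref{sec:EPI}, which shows that any three nondecreasing real functions on $[0,\infty)$ obeying \eqref{eq:growth} and \eqref{eq:incr} satisfy $e^{2c(0)/n}\ge e^{2a(0)/n}+e^{2b(0)/n}$.
Taking $M$ trivial gives a proof of Shannon's inequality, for finite second moments and finite entropies, in which nothing is differentiated.
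Increment inequalities of the same kind underlie the bosonic results of \cite{trevisan,huber,falco}, and we expect that integrating them at a fixed step will shorten those proofs too.

\end{document}
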